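# Sharp Growth of Transient Peaks in Passivity-Based Allocation of One Resource over Time-Varying Balanced Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Li, Gupta and Chesi analyze a distributed resource allocation algorithm under the condition that a normalized coupling gain $g$ is below $1/2$, whatever the number $N$ of nodes. We determine how far a single node can stray from the optimum under this condition. We treat one resource, costs with second derivatives in $[l/\kappa,l]$, and nodes that start from their own supplies. For $g\le 1/4$, the largest price error never exceeds its initial value. For $1/4<g<1/2$, its worst-case amplification over time-varying balanced digraphs is $N^{\theta+o(1)}$, where $1/\theta$ is the largest $p$ for which a single node satisfies an $L^p$ inequality. Up to absolute constant factors, $\theta$ equals $\exp(-\pi/\sqrt{4g-1})$ and $1/2-\theta$ equals $\sqrt{1-2g}$. For identical quadratic costs, we also show that the amplification is bounded on fixed graphs, and we characterize its exponent under periodic communication.

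## I. Introduction

In distributed resource allocation, $N$ nodes divide a fixed supply so as to minimize the sum of their private costs. Dual algorithms let each node keep a price and exchange it with its neighbors. If allocations are applied while the algorithm runs, then the largest excursion of an individual node matters as well as the limit.

Passivity gives design rules that do not involve $N$. Su, Li, Gupta and Chesi [1] show that each node of an integral feedback algorithm, derived from [2], is input feedforward passive. From this they obtain local gain conditions for time-varying balanced digraphs, with continuous or intermittent communication. A related analysis is given in [3]. The sum of the storage functions controls the Euclidean norm of the error. For an individual node, it gives a bound of order $\sqrt N$ times the largest initial error. The question here is how far this bound can be improved.

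For first-order protocols with one resource, such as that of [4], the extreme prices move monotonically inward and there is no amplification. For higher-order nodes, size-independent bounds are the subject of string stability [5], [6] and scalable input-to-state stability [7]. Those works concern fixed interconnections. Periodic modulation of the coupling is known to obstruct second-order consensus through resonance [8]. In the gain range of [1] the storage function excludes such an instability, and we know of no earlier lower bound on the peak that grows with $N$.

In this work, we find the exact growth exponent for one resource and a bounded ratio of curvatures. A size-independent bound holds on the lower half of the gain range of [1] and fails at every gain in the upper half. There, the exponent is strictly between $0$ and $1/2$, and it tends to $1/2$ at the end of the range. Thus the $\sqrt N$ bound can be improved at each gain, but no smaller power of $N$ is valid throughout the range, even for identical quadratic costs.

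The upper bound is a dissipativity argument in the sense of [9]. The main step is its converse: violations of the $L^p$ inequalities at a single node are assembled into a switching network with a large peak. We use positive polynomials to turn inequalities between power sums into a matching, an idea borrowed from catalytic majorization [10], [11]. Two auxiliary results adapt standard tools, namely the reduction of damped double integrators to first-order consensus (see, e.g., [12]) and the Fourier method for maximum-norm stability [13].

Section II formulates the problem. Section III presents the results, Section IV gives two examples, and Section V concludes. The longer proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

**Notation.** The norm of $L^p(\mathbb R)$ is $\|\cdot\|_p$. The space $C_c^2$ consists of the compactly supported $C^2$ functions on $\mathbb R$, and $W^{2,p}$ is the usual Sobolev space on $\mathbb R$. Positive constants $c,C$ may change from line to line.

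**Graphs.** A time-varying digraph has piecewise continuous weights $a_{ij}(t)\ge0$ and Laplacian $L(t)$. It is balanced if $\sum_j a_{ij}=\sum_j a_{ji}$ for all $i$ and $t$. It is infinitely jointly strongly connected if its union over $[t,\infty)$ is strongly connected for every $t$.

**Positive polynomials.** Bernstein's theorem (see [14]) states that a polynomial $\pi$ that is positive on $[0,1]$ can be written, for every sufficiently large $M$, as $\sum_{i=0}^M c_ix^i(1-x)^{M-i}$ with all $c_i\ge0$. Consequently, the $n$th Taylor coefficient of $\pi(x)/(1-x)^{M+1}$ lies between $\pi(0)$ and $C(n+1)^M$.

**Problem formulation.** The nodes seek to solve

$$\min_{x\in\mathbb R^N}\ \sum_i f_i(x_i)\quad\text{subject to}\quad \sum_i x_i=\sum_i d_i. \tag{1}$$

*Assumption 1.* Each $f_i:\mathbb R\to\mathbb R$ is $C^2$, with $l/\kappa\le f_i''\le l$.

*Assumption 2.* The digraph is balanced and infinitely jointly strongly connected, and $\sum_j a_{ij}(t)\le\bar d$ for all $i,t$.

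Let $h_i=(f_i')^{-1}$. The optimal price $\lambda^*$ solves $\sum_i h_i(\lambda^*)=\sum_i d_i$. The algorithm of [1] is

$$\dot\lambda_i=-\alpha\big(h_i(\lambda_i)-d_i\big)-\gamma_i,\qquad \dot\gamma_i=\beta\sum_j a_{ij}(t)(\lambda_i-\lambda_j), \tag{2}$$

with $\alpha,\beta>0$ and allocation $x_i=h_i(\lambda_i)$. Throughout, each node starts from its own supply:

$$\lambda_i(0)=f_i'(d_i),\qquad \gamma_i(0)=0. \tag{3}$$

The gain condition of [1, Corollary 1] holds on this entire class when

$$g:=\beta\bar d\,l^2/\alpha^2<1/2. \tag{4}$$

Define the *worst-case peak* $P_N(g,\kappa)$ as the supremum of $|\lambda_i(t)-\lambda^*|$ over all $i$, all $t\ge0$, and all $N$-node instances satisfying Assumptions 1 and 2 with $\max_j|\lambda_j(0)-\lambda^*|\le1$. Adding idle nodes shows that $P_N$ is nondecreasing in $N$. Since $1/l\le h_i'\le\kappa/l$, the peak allocation error has the same order of growth.

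## III. Main Results

### A. Node dynamics and small gains

Put $y_i=\lambda_i-\lambda^*$ and $W(t)=I-L(t)/\bar d$. The matrix $W(t)$ is doubly stochastic. Conversely, every doubly stochastic matrix arises from a balanced digraph with degrees at most $\bar d$. Differentiating (2), and measuring time in units of $\alpha/(\beta\bar d\,l)$, gives

$$g\ddot y_i+q_i(y_i)\dot y_i+y_i=v_i,\qquad v=W(t)y,\qquad \dot y(0)=0. \tag{5}$$

Here $q_i(y)=l\,h_i'(\lambda^*+y)$ can be any continuous function with values in $[1,\kappa]$. We call it the damping of node $i$.

**Theorem 1.** If $g\le1/4$, then every $\lambda_i(t)$ stays between the smallest and largest initial prices. In particular, $P_N(g,\kappa)\le1$.

**Proof.** With $\xi_i=y_i+2g\dot y_i$, equation (5) becomes

$$\dot y_i=\frac{\xi_i-y_i}{2g},\qquad \dot\xi_i=2\sum_jW_{ij}(y_j-\xi_i)+\frac{2q_i-1-4g}{2g}(y_i-\xi_i).$$

Along a trajectory, this is a linear system with nonnegative off-diagonal coefficients and zero row sums. Its transition matrices are stochastic, and $\xi(0)=y(0)$. $\square$

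### B. The exact growth exponent

In this subsection and the next, $1/4<g<1/2$, and

$$\omega=\sqrt{4g-1},\qquad \eta=e^{-\pi/\omega}.$$

The number $\eta$ is the overshoot of the step response of a node with $q\equiv1$.

**Definition 1.** An exponent $p\in[2,\infty)$ is *admissible* if

$$\|y\|_p\le\|v\|_p,\qquad v=y+q(y)\dot y+g\ddot y, \tag{6}$$

for all $y\in C_c^2$ and all continuous $q:\mathbb R\to[1,\kappa]$. Let $p_*$ be the supremum of the admissible exponents, and set $\theta=\theta(g,\kappa)=1/p_*$.

The admissible set is closed and can only shrink as $\kappa$ increases. By density, (6) extends to $y\in W^{2,p}$.

Write $\phi(s)=|s|^p/p$ and $D(s,t)=\phi(s)-\phi(t)-\phi'(t)(s-t)$. Since $\phi'(y)q(y)\dot y$ is a total derivative, integration by parts gives

$$\int\big[\phi(v)-\phi(y)\big]dt=\int\big[D(v,y)-g\phi''(y)\dot y^2\big]dt. \tag{7}$$

**Lemma 1.**

1. The exponent $2$ is admissible, and no $p\ge17/\eta$ is admissible.
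2. For $q\equiv1$, some $y\in C_c^2$ satisfies $\|y\|_\infty>\|v\|_\infty$.
3. For $\kappa=1$, the admissible set is the interval $[2,p_*]$.

**Proof.** For $p=2$, identity (7) and $\int(v-y)\dot y=\int q\dot y^2$ give

$$\|v\|_2^2-\|y\|_2^2=\int\big[(v-y-\dot y)^2+(2q-1-2g)\dot y^2\big]dt\ge0.$$

Measuring time in units of $2g$ turns the node equation into

$$\ddot y+2q(y)\dot y=k(v-y),\qquad k=4g=1+\omega^2. \tag{8}$$

For $q\equiv1$, its impulse response is $G(t)=k\omega^{-1}e^{-t}\sin\omega t$, so $|G(t)|\le2te^{-t}$. Let $t_0=\pi/\omega$. For $0\le s\le1$, the step response at $t_0+s$ equals

$$1+\eta e^{-s}\big(\cos\omega s+\omega^{-1}\sin\omega s\big)\ge1+\eta/e.$$

Take $v(t)=e^{(t-t_0-1)/p}$ on $[0,t_0+1]$ and zero elsewhere. Then $\|v\|_p<1$ and $\|v\|_\infty=1$. For $p\ge17/\eta$ and $t\in[t_0,t_0+1]$, the response $y=G*v$ satisfies

$$y(t)\ge1+\frac\eta e-\frac1p\int_0^\infty(s+1)|G(s)|\,ds\ge1+\frac\eta e-\frac6p>1.$$

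This proves part 1. Mollifying $y$ and cutting it off after it has decayed gives part 2. For $\kappa=1$, admissibility says that convolution with $G$ is an $L^p$ contraction, so part 3 follows from the Riesz–Thorin theorem. $\square$

The next lemma describes the freedom that a time-varying balanced digraph provides.

**Lemma 2.** Suppose that $n$ triples $(y_i,v_i,q_i)$ satisfy the node equation in (5) on $[0,t_1]$, with $|y_i(0)|\le1$ and $\dot y_i(0)=0$. Suppose also that

$$v_i(t)=c_i(t)\,y_{\pi_t(i)}(t),\qquad |c_i(t)|\le1,$$

where $\pi_t$ is a piecewise constant permutation and $c_i$ is piecewise continuous. Then $P_{2n}\ge\max_{i,t}|y_i(t)|$.

**Proof.** Give each node a mirror node with trajectory $-y_i$ and damping $q_i(-\,\cdot)$. Node $i$ puts weight $(1+c_i)/2$ on $\pi_t(i)$ and weight $(1-c_i)/2$ on the mirror of $\pi_t(i)$. The mirror of $i$ interchanges these weights. The resulting matrix is doubly stochastic, and the trajectories solve (5).

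Define the costs by $h_i(\lambda)=l^{-1}\int_0^\lambda q_i$, and set $d_i=h_i(y_i(0))$. Mirror supplies cancel, so $\lambda^*=0$. After time $t_1$, use any fixed strongly connected balanced digraph with degrees at most $\bar d$. $\square$

**Theorem 2.** Let $1/4<g<1/2$ and $\kappa\ge1$. Then

$$P_N(g,\kappa)\le3(\kappa N)^{\theta}\quad\text{for all }N,\qquad \lim_{N\to\infty}\frac{\log P_N(g,\kappa)}{\log N}=\theta>0. \tag{9}$$

For each fixed $\theta'<\theta$ and all large $N$, a peak of at least $N^{\theta'}$ can be reached within time $O(\log N)$.

**Proof.** See the Appendix. $\square$

*Remark 1.* The lower bound does not rely on loss of connectivity. Replacing $W$ by $(1-\varepsilon)W+\varepsilon\mathbf 1\mathbf 1^T/N$ makes the graph strongly connected at every instant, and for small $\varepsilon$ it changes the constructed peak arbitrarily little. Alternatively, by Birkhoff's theorem and averaging, one can switch rapidly among disjoint unions of directed cycles with all weights equal to $\bar d$.

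### C. Dependence on the gain

**Theorem 3.** There are absolute constants $c,C>0$ such that, for all $1/4<g<1/2$ and all $\kappa\ge1$,

$$\tfrac1{17}\,e^{-\pi/\sqrt{4g-1}}\le\theta(g,\kappa)\le C\,e^{-\pi/\sqrt{4g-1}}, \tag{10}$$

$$c\sqrt{1-2g}\le\tfrac12-\theta(g,\kappa)\le C\sqrt{1-2g}. \tag{11}$$

**Proof.** See the Appendix. $\square$

*Remark 2.* By (10), the growth exponent of the network is comparable to the step overshoot of one linear node. Heterogeneous and nonquadratic costs change both $\theta$ and $1/2-\theta$ by at most an absolute factor. By Theorems 1 and 2, a design within (4) has a size-independent worst-case peak if and only if $\beta\bar d\,l^2\le\alpha^2/4$.

### D. Fixed graphs and periodic communication

We now take $\kappa=1$, which covers identical quadratic costs. In this case the growth in Theorem 2 is caused by switching.

**Theorem 4.** Let $\kappa=1$ and $0<g<1/2$. On every fixed graph satisfying Assumption 2,

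$$\sup_{i,t}|y_i(t)|\le C(g)\max_i|y_i(0)|,$$

where $C(g)$ does not depend on the graph or on $N$.

**Proof.** Let $F_t(\zeta)=\sum_{n\ge0}c_n(t)\zeta^n$ solve $g\ddot F+\dot F+F=\zeta F$ with $F_0=1$ and $\dot F_0=0$. It is entire in $\zeta$, and $y(t)=F_t(W)y(0)$. Since $W$ is stochastic, it suffices to bound $\sum_n|c_n(t)|$.

The polynomial $gs^2+s+1$ is Hurwitz, and its squared modulus at $s=\mathrm i\nu$ is $1+(1-2g)\nu^2+g^2\nu^4$. By the maximum principle, its modulus exceeds one when $\operatorname{Re}s\ge0$ and $s\ne0$. Thus both roots of $gs^2+s+1=e^{\mathrm i\varphi}$ have negative real part for $0<|\varphi|\le\pi$. Near $\varphi=0$, one root is near $-1/g$ and the other is

$$\mathrm i\varphi-(\tfrac12-g)\varphi^2+O(\varphi^3).$$

It follows that $\tilde F(\varphi)=e^{-\mathrm i\lfloor t\rfloor\varphi}F_t(e^{\mathrm i\varphi})$ satisfies, on $[-\pi,\pi]$,

$$|\tilde F|\le Ce^{-ct\varphi^2},\qquad|\tilde F'|\le C(1+t|\varphi|)e^{-ct\varphi^2}.$$

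Put $w_n=1+t+(n-\lfloor t\rfloor)^2$. Parseval's identity gives $\sum w_n|c_n|^2\le C\sqrt{1+t}$, while $\sum w_n^{-1}\le C/\sqrt{1+t}$. The Cauchy–Schwarz inequality finishes the proof. $\square$

In the periodic scheme of [1], the coupling term in (2) is evaluated every $T_s$ time units and held constant in between. With $T=\alpha T_s/l$, the gain condition of [1, Corollary 2] reads $g(1+T)<1/2$. For $\kappa=1$, the transfer function from the samples of $v_i$ to those of $y_i$ is

$$G_T(\zeta)=\frac{gH_T(\zeta)}{1+gH_T(\zeta)},\qquad H_T(\zeta)=\frac T{\zeta-1}-\frac{1-e^{-T}}{\zeta-e^{-T}}. \tag{12}$$

Let $\bar P_N$ be the worst-case peak of this scheme at the sampling instants.

**Corollary 1.** Let $\kappa=1$ and $g(1+T)<1/2$. Let $1/\theta_T\in[2,\infty]$ be the supremum of the $p\ge2$ for which $G_T$ is a contraction on $\ell^p$. Then $\bar P_N=N^{\theta_T+o(1)}$. Moreover, $\theta_T>0$ if and only if the impulse response of $G_T$ has a negative entry.

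**Proof.** See the Appendix. $\square$

A negative entry occurs whenever the poles of $G_T$ are nonreal. For each $g\in(1/4,1/2)$, this is the case for all sufficiently small $T$.

## IV. Examples

Both examples have $\kappa=1$.

*An explicit exponent.* Take $g=0.49$, and let $y(t)=t^2e^{-t/4}$ for $t\ge0$ and $y(t)=0$ otherwise. For $t>0$,

$$v(t)=(0.780625\,t^2+1.51\,t+0.98)e^{-t/4}.$$

Expanding and using $\int_0^\infty t^ne^{-t}dt=n!$ gives

$$\|v\|_4^4<40300<40320=\|y\|_4^4.$$

By Lemma 1, $p_*<4$. Hence, at 98% of the gain limit (4), the worst-case peak exceeds $N^{1/4}$ for all large $N$.

*Undirected graphs.* Let $1/4<g<1/2$ and take an integer $M\ge1/\eta$. Join a node at rest at $0$ to $M$ nodes at rest at $1$, using undirected edges of weight $\bar d/M$. The sum of the values is constant. The difference $\Delta$ between a leaf and the center solves

$$g\ddot\Delta+\dot\Delta+(1+1/M)\Delta=0.$$

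When the nodes next come to rest, $\Delta<-\eta$. The center then has a value above $M(1+\eta)/(M+1)\ge1$, which it keeps once the edges are removed. Use $M$ such centers as the leaves of a new star, and repeat. Including mirror nodes, $j$ stages need at most $2(M+1)^j$ nodes and give a peak exponential in $j$. Thus the threshold $1/4$ is also sharp for undirected graphs, although this construction does not identify their exponent.

## V. Conclusion

For one resource, the gain range obtained from passivity splits at its midpoint. Up to the midpoint, prices remain in their initial range. Beyond it, time-varying balanced digraphs can amplify an individual error by a power of $N$, and that power is determined exactly by an $L^p$ inequality for one node.

We have not obtained a closed formula for $\theta$, and the constants in Theorem 3 are not optimized. The exponents for undirected graphs, for several coupled resources, and for event-triggered communication are not determined here.

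## Appendix

### Proof of Theorem 2

**Upper bound.** Let $p=p_*$, which is finite and admissible by Lemma 1 and closedness. Fix a bounded time interval starting at $0$, and let $|y_{i_0}(t_1)|=Y$ be the largest error on it. Then $y_{i_0}\dot y_{i_0}\ge0$ at $t_1$. We extend every $y_i$ from $[0,t_1]$ to $\mathbb R$, and define $v_i$ by (6).

For $t<0$, put $y_i(t)=y_i(0)\psi(\nu t)$. Here $\psi$ is smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Taylor expansion gives

$$\lim_{\nu\to0}\int_{-\infty}^0\big(|v_i|^p-|y_i|^p\big)dt=p\int_0^{y_i(0)}\phi'(s)q_i(s)\,ds\le\kappa.$$

For $t>t_1$, continue $y_i$ with zero input. This motion decays exponentially, as the Lyapunov function $y^2+g\dot y^2+\varepsilon y\dot y$ shows for small $\varepsilon$. Thus $y_i\in W^{2,p}$.

On $[0,t_1]$, double stochasticity gives $\sum_i|v_i|^p\le\sum_i|y_i|^p$. Summing the $p$th powers of (6) and letting $\nu\to0$ therefore yields

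$$\sum_i\int_{t_1}^\infty|y_i|^p\,dt\le\kappa N.$$

The continuation of $|y_{i_0}|$ attains its maximum $Y'\ge Y$ at a time of zero velocity. Since $y^2+g\dot y^2$ is nonincreasing, its speed afterwards is at most $Y'/\sqrt g\le2Y'$. Its integral above is thus at least $Y^p/(2p+2)$. As $(2p+2)^{1/p}<3$, we obtain $Y\le3(\kappa N)^{1/p}$.

**Lower bound.** Fix $p>p_*$. A *task* is a triple $(y,v,q)$ related as in (6), with $y\in C_c^2$ supported in $[0,\infty)$. A task can be scaled by $A>0$, giving $(Ay,Av,q(\cdot/A))$. We will run many scaled tasks at once, so that their outputs supply one another's inputs.

*Step 1: Encoding tasks by polynomials.* Let $K\ge4$ be an integer and put $\rho=2^{1/K}$. Divide time into slots $I_k=[k/K,(k+1)/K]$. For a task $j$, scaled so that $|y_j|,|v_j|\le1$, define

$$a(j,k)=\max\{a\in\mathbb Z:\rho^{-a}\ge\max_{I_k}|v_j|\},$$

$$b(j,k)=\min\{b\in\mathbb Z:\rho^{1-b}\le\min_{I_k}|y_j|\}.$$

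If the maximum or minimum over $I_k$ is zero, the corresponding exponent is $\infty$, and its terms are omitted below. All exponents are nonnegative. Set

$$R_j(X)=\sum_k\big(X^{b(j,k)}-X^{a(j,k)}\big).$$

As $K\to\infty$, the step functions $\rho^{-a(j,k)}$ and $\rho^{-b(j,k)}$ converge uniformly to $|v_j|$ and $|y_j|$. Hence

$$K^{-1}R_j(\rho^{-r})\to\|y_j\|_r^r-\|v_j\|_r^r,$$

uniformly for $r$ in compact subsets of $[2,\infty)$.

Let task $0$ be given by part 2 of Lemma 1. There are $c_1>c_2>0$ such that, for all large $K$, its output step function is at least $c_1$ on an interval of fixed length, and its input step function is everywhere at most $c_2$. So $K^{-1}R_0(\rho^{-r})\ge c\,c_1^r-C\,c_2^r$. This is positive for all $r\ge r_0$, where $r_0\ge p$ does not depend on $K$.

No $r\in[p,r_0]$ is admissible. By compactness, there are finitely many further tasks such that, for each such $r$, one of them has $\|y_j\|_r>\|v_j\|_r$. Fix $K$ large enough that, for every $r\ge p$, some $R_j(\rho^{-r})$ is positive.

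Finally, scale task $0$ by a power of $\rho$ so that $\min_kb(0,k)=0$. Since $c_1>c_2$, all $a(0,k)$ remain positive, and now $R_0(0)>0$. We have arranged that

$$\max_jR_j(X)>0\qquad\text{for all }X\in[0,\rho^{-p}].$$

*Step 2: Choosing the populations.* On this interval, approximate $\max(R_j,0)$ uniformly by strictly positive polynomials $\pi_j$. For close enough approximations, $R=\sum_j\pi_jR_j$ is positive on the interval. Apply Bernstein's theorem, in the variable $x=\rho^pX$ and with a common $M$, to $R$ and to all the $\pi_j$. It gives

$$\frac{\pi_j(X)}{(1-\rho^pX)^{M+1}}=\sum_{n\ge0}\nu_{j,n}X^n,\qquad 0<\nu_{j,n}\le C(n+1)^M\rho^{pn}.$$

It also shows that every coefficient of $\sum_jR_j(X)\sum_n\nu_{j,n}X^n$ is at least $R(0)>0$.

Put $N_{j,n}=\lceil B\nu_{j,n}\rceil$ for $n\ge0$, and $N_{j,n}=0$ for $n<0$. Rounding changes each coefficient by an amount bounded independently of $n$ and $B$. So, for a sufficiently large constant $B$,

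$$\sum_{j,k}N_{j,n-b(j,k)}>\sum_{j,k}N_{j,n-a(j,k)}\qquad\text{for all }n\ge0. \tag{13}$$

*Step 3: The schedule.* Choose $H$ so that every task is supported in the first $H$ slots, and let $\sigma=\rho^{1/H}$. Fix an integer $J\ge1$. At the beginning of each slot $s=0,\dots,JH$, and for each $j$ and each $0\le n\le J$, start $N_{j,n}$ new nodes on task $j$ scaled by $\frac14\sigma^s\rho^{-n}$. Before and after its task, a node is at rest at zero with zero input.

Consider such a node in slot $s'=s+k$, where $0\le k<H$. Since $1\le\sigma^k\le\rho$, throughout this slot

$$|v|\le\tfrac14\sigma^{s'}\rho^{-(n+a(j,k))},\qquad |y|\ge\tfrac14\sigma^{s'}\rho^{-(n+b(j,k))}.$$

We say that it makes a *request* of depth $n+a(j,k)$ and an *offer* of depth $n+b(j,k)$, whenever these are finite. A request can be served by any offer of the same depth in the same slot, using a continuous coefficient of modulus at most one.

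For $H\le s'\le JH$, tasks of all ages $k$ are present. The restriction $n\le J$ does not affect the counts at depths up to $J$. By (13), all requests of these depths can be assigned to distinct offers.

The remaining requests occur in slots $s'<H$ or have depth greater than $J$. Each has modulus at most $1/2$. Serve each one by its own auxiliary node with $q\equiv1$. This node rests at $1$, with $v=y$, until the slot in question, and has zero input from then on. Its speed is at most $2$, so it stays at or above $1-2/K\ge1/2$ during that slot.

In every slot, each output is now used at most once. Complete the assignment to a permutation, using zero coefficients. Lemma 2 then applies.

By (13), slot $JH$ contains an offer of depth zero, so the peak is at least $\rho^J/4$. The number of nodes, including auxiliary and mirror nodes, is at most $C(J+1)^{M+2}\rho^{pJ}$. Choosing the largest $J$ for which this is at most $N$ gives $P_N\ge N^{1/p}(\log N)^{-C}$ for large $N$, within time $O(\log N)$. Since $p>p_*$ was arbitrary, the theorem follows. $\square$

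### Proof of Theorem 3

The lower bound in (10) is part 1 of Lemma 1. All constants below are absolute. We write $z=\dot y$. In pointwise estimates, $q$ stands for an arbitrary number at least one. These estimates are homogeneous under multiplication of $(y,z,v)$ by a nonzero real number, so we may normalize one variable.

**Upper bound in (10).** Since $\theta\le1/2$, it suffices to treat $\omega\le1/4$. In the time scale of (8), identity (7) shows that we must prove

$$\int\big[kD(v,y)-\phi''(y)z^2\big]dt\ge0$$

for some $p\ge c/\eta$.

Let $Q(r)=(r-1)^2+\omega^2$. Define $r(a)$ by

$$r'(a)=\frac{Q(r)}{r\,(1-a)},\qquad r(-1)=\tfrac34,$$

up to the point $a=1-s_0$ at which $r=5/4$. Separation of variables gives

$$\log\frac2{s_0}=\int_{3/4}^{5/4}\frac{r\,dr}{Q(r)}=\frac2\omega\arctan\frac1{4\omega}\ge\frac\pi\omega-8.$$

Choose $p=1/(2s_0)$. Then $p\ge e^{-8}/(4\eta)$ and $p\ge2$. Extend $r$ by $5/4$ on $[1-s_0,1)$ and by $3/4$ for $|a|\ge1$, including $a=\infty$. Everywhere,

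$$Q\le\tfrac18,\qquad r^2\ge\tfrac9{16},\qquad r(2-r)\ge\tfrac{15}{16},\qquad k\le\tfrac{17}{16}.$$

Define $\xi=\xi(y,z)$ by $z=(\xi-y)\,r(y/\xi)$. The right side is Lipschitz, because the jump of $r$ at $a=1$ is multiplied by zero. Its derivative in $\xi$ is at least $r-Q/r>1/2$. So $\xi$ is well defined and Lipschitz. The storage function

$$\Sigma=rD(\xi,y)=z\int_0^1\big[\phi'(y+s(\xi-y))-\phi'(y)\big]ds$$

is nonnegative and locally Lipschitz. It suffices to show that, almost everywhere,

$$\Gamma:=kD(v,y)-\phi''(y)z^2-\dot\Sigma\ge0.$$

Where $z=0$, the function $\Sigma$ is at its minimum, and this is immediate. Elsewhere, put

$$\Delta=\phi'(\xi)-\phi'(y),\qquad F=k(v-\xi)-2(q-1)z.$$

Differentiating $z=r(\xi-y)$ and using (8) gives

$$r\dot\xi=F+(Q-\dot r)(\xi-y). \tag{14}$$

We also have the identities

$$\Delta(\xi-y)=D(\xi,y)+D(y,\xi),\qquad D(v,y)=D(v,\xi)+D(\xi,y)+\Delta(v-\xi).$$

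Together they yield

$$\Gamma=kD(v,\xi)+r(2-r)D(\xi,y)+2(q-1)z\Delta-(Q-\dot r)D(y,\xi), \tag{15}$$

where $z\Delta\ge0$.

*Case 1: $r\in\{3/4,5/4\}$.* Here $\dot r=0$ almost everywhere, so it is enough to show $D(y,\xi)\le2D(\xi,y)$. The quantities $D(y,\xi)$ and $D(\xi,y)$ are the integrals of $\phi''(s)|s-y|$ and $\phi''(s)|s-\xi|$, respectively, over the segment between $y$ and $\xi$. If $|y|\ge|\xi|$, then of two points symmetric about its midpoint, the one nearer $y$ has at least as large a value of $\phi''$. This gives $D(y,\xi)\le D(\xi,y)$. If $1-s_0\le y/\xi<1$, then $\phi''$ varies on the segment by a factor of at most $(1-s_0)^{-p}\le2$.

*Case 2: $-1<a=y/\xi<1-s_0$.* Normalize $\xi=1$. Then $\dot a=r(1-a)-a\dot\xi$, so $(Q-\dot r)(1-a)=Qa\dot\xi/r$. By (14), this equals $QaF/(r^2-Qa)$. Since $0\le D(a,1)\le(1-a)\Delta$, we have

$$(Q-\dot r)D(a,1)=\mu\Delta F\qquad\text{for some }|\mu|\le\tfrac27.$$

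Thus (15) gives

$$\Gamma\ge r(2-r)D(1,a)-k\Psi(\mu\Delta),\qquad \Psi(d):=\sup_v\big[d(v-1)-D(v,1)\big].$$

With $p'=p/(p-1)\le2$, we have $\Psi(d)=(|1+d|^{p'}-1)/p'-d$ and $\Psi(-\Delta)=D(1,a)$. Comparing second derivatives shows that $\Psi(d)\le\Psi(-d)$ for $0\le d\le2$. As $0\le\Delta\le2$, convexity gives $\Psi(\mu\Delta)\le|\mu|D(1,a)$. Hence $\Gamma\ge0$.

So $p$ is admissible for every $\kappa$, which proves (10).

**Upper bound in (11).** Put $\epsilon=1-2g$ and $p=2+\delta$, with $0<\delta\le1$. It suffices to treat $\kappa=1$ and small $\epsilon$.

Take a smooth periodic function $U$ that falls from $2$ to $1$ and then rises along the reversed profile at twice the speed. Over one period, $\int U^{\delta-1}U'^3\ge c$ uniformly in $\delta$. For $y(t)=U(\nu t)$, Taylor expansion and integration by parts over a period give

$$\int\big[(U+\nu U'+g\nu^2U'')^p-U^p\big]=\frac{p(p-1)}2\Big[\epsilon\nu^2\!\int U^\delta U'^2-\delta\big(g-\tfrac13\big)\nu^3\!\int U^{\delta-1}U'^3\Big]+O(\nu^4).$$

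The right side is at most $\nu^2(C\epsilon-c\delta\nu+C\nu^2)$. Take $\nu$ to be a small constant multiple of $\delta$, and $\delta$ a large constant multiple of $\sqrt\epsilon$. The expression is then negative. Cutting off $y$ outside a large number of periods violates (6). Part 3 of Lemma 1 gives $p_*\le2+C\sqrt\epsilon$, as required.

**Lower bound in (11).** We show that $p=2+\delta$ is admissible when $\delta$ is a small constant multiple of $\sqrt\epsilon$. In the time scale of (6), set

$$u=v-y,\qquad w=u-z,\qquad R=\sqrt{y^2+z^2},$$

so that $g\dot z=w-(q-1)z$. The integrand on the right of (7), multiplied by $2/(p-1)$, is

$$I=u^2\int_0^12(1-s)|y+su|^\delta ds-2g|y|^\delta z^2.$$

We first claim that, when $R=1$,

$$u^2\int_0^12(1-s)\log|y+su|\,ds\ge\tfrac13yz^3-C_0(w^2+z^4), \tag{16}$$

with the left side read as zero when $u=0$. If $|z|,|w|\le1/8$, the integral equals $yu/3+O(z^2+u^2)$, and $u^3=z^3+O(z^4+w^2)$, which proves the claim. Otherwise $w^2+z^4$ is bounded below by a positive constant, while the left side is at least $u^2(\log|u|-4)\ge-C$.

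Using $|s|^\delta\ge1+\delta\log|s|$, inequality (16), and homogeneity, we get

$$I\ge R^\delta\Big[u^2-2gz^2+\frac{\delta yz^3}{3R^2}-C_0\delta\Big(w^2+\frac{z^4}{R^2}\Big)\Big].$$

Let $g_1=g-1/3$. For a constant $A$ to be chosen, define

$$\ell(x)=\log\frac{\delta^{-2}+x^2}{1+x^2},\qquad \chi(x)=-\frac{\delta g_1}2\ell(x)+C_0\delta\arctan x+A\delta^2\int_0^x\ell(s)^2ds.$$

We have $0\le\ell(x)\le\min\{2\log(1/\delta),\log(1+(\delta x)^{-2})\}$. Consequently, both $\int_{\mathbb R}\ell^2$ and $\sup_x|x|\ell(x)^2$ are at most $C/\delta$.

Take the storage function $\Sigma=gR^\delta z^2-|z|^p\chi(y/z)$, extended by zero at $z=0$. It is locally Lipschitz and locally $O(z^2)$. Where $z=0$, we therefore have $\dot\Sigma=0\le I$. Elsewhere, normalize $z=1$. Differentiation gives

$$I-\dot\Sigma\ge R^\delta\big[\epsilon+(1-C_0\delta)w^2+2(q-1)\big]+S+E\,\big(w-(q-1)\big), \tag{17}$$

where

$$S=\chi'(y)-\delta R^\delta\frac{g_1y+C_0}{1+y^2},\qquad E=\frac{p\chi(y)-y\chi'(y)}g-\delta R^{\delta-2}.$$

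Now

$$\chi'(y)=\delta\frac{g_1y+C_0}{1+y^2}-\frac{\delta g_1y}{\delta^{-2}+y^2}+A\delta^2\ell^2,$$

and $0\le R^\delta-1\le\delta R^\delta\log R$. Together with the bounds on $\ell$, these give

$$S\ge A\delta^2\ell^2-C\delta^2R^\delta,\qquad |E|\le C_1\delta\ell+C(1+A)\delta,$$

with $C_1$ independent of $A$. Choose $A=C_1^2$.

For small $\delta$, we have $|E|\le2$ and $C_0\delta\le1/2$. Since $R\ge1$, the terms of (17) containing $q-1$ then have a nonnegative sum. The terms containing $w$ are at least

$$\tfrac12w^2+Ew\ge-\tfrac12E^2\ge-A\delta^2\ell^2-C\delta^2.$$

Therefore $I-\dot\Sigma\ge R^\delta(\epsilon-C\delta^2)$, which is nonnegative for $\delta=c\sqrt\epsilon$. Integration proves admissibility for every $\kappa$. So $p_*\ge2+c\sqrt\epsilon$, which completes (11). $\square$

### Proof of Corollary 1

By [1, Theorem 3], a sampled node has a nonnegative storage function that vanishes at equilibrium and whose increment is at most

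$$\beta\bar d\,\big[y(v-y)+g(1+T)(v-y)^2\big]\le\tfrac12\beta\bar d\,(v^2-y^2).$$

So $G_T$ is an $\ell^2$ contraction. Being rational, it has an exponentially decaying impulse response, whose sum is $G_T(1)=1$. If this response is nonnegative, then $G_T$ is a contraction on every $\ell^p$, and $\theta_T=0$. Otherwise its $\ell^1$ norm exceeds one. Some finitely supported input then has an output of larger supremum norm, hence of larger $\ell^r$ norm for all large $r$. Thus $\theta_T>0$.

For the upper bound, let $G_T$ be an $\ell^p$ contraction. The sampled node is controllable, because $H_T$ has two distinct poles with nonzero residues. So two fixed input samples $w_0,w_1$ steer it from zero to rest at $1$. Prepend these samples, multiplied by $y_i(0)$, to the input of node $i$, and set the input to zero from sample $n$ on. Summing the contraction inequalities over $i$ and using double stochasticity gives

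$$\sum_i|y_i(n)|^p\le(|w_0|^p+|w_1|^p)N.$$

Hence $\bar P_N\le(|w_0|+|w_1|)N^{\theta_T}$.

The lower bound is trivial if $\theta_T=0$. Otherwise, repeat Steps 1–3 of the proof of Theorem 2 with sampling intervals as slots. A task is now a finitely supported input sequence together with finitely many samples of its output. Afterwards, the node receives zero input and its output is unused. The exponents $a(j,k)$ and $b(j,k)$ are defined from single samples, and the limit $\rho\downarrow1$ replaces $K\to\infty$, without the factor $K^{-1}$. Task $0$ is the input found in the first paragraph. Each auxiliary node has value exactly $1$ when it is used. The construction of Lemma 2, applied at the sampling instants, and all the counts are unchanged. $\square$
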